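# An Asynchronous Exact Distributed Alternating Direction Method of Multipliers with Optimal Time Complexity in Anonymous Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of convex, possibly nondifferentiable functions on $\mathbb R^p$, held by the $n$ nodes of a strongly connected digraph whose messages suffer delays. For this problem, Jiang, Grammenos, Kalyvianaki and Charalambous gave an asynchronous Alternating Direction Method of Multipliers (ADMM) with ergodic Lagrangian gap $\theta/k+O(\sqrt n\epsilon)$ after $k$ iterations. Each of its iterations runs ratio consensus to a tolerance $\epsilon$, using known bounds on the diameter and the delays. We propose Asynchronous Certified Distributed ADMM (AsyCD-ADMM). Started from zero, its last iterate has gap at most $\theta/(2k)$ and KKT residual $O(1/k)$. The algorithm is deterministic, sends $O(p)$ numbers per message, and needs neither node identifiers nor global information about the network. If delays are at most $B$, its gap at time $t$ is at most $(1+o(1))\,\theta BR/(2t)$, where the round-trip radius $R$ is at most twice the diameter. The mixing time of the digraph plays no role. We also prove that no deterministic black-box method improves the constant $1/2$, even if it knows the digraph and sends messages of unlimited size.

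## I. Introduction

This paper concerns the time that ADMM needs to solve a convex problem over a digraph with delays and without a master node. One of the ADMM updates is a network-wide average, and distributed versions differ mainly in how they compute it.

Jiang *et al.* [1] compute it by asynchronous ratio consensus, stopped at a tolerance $\epsilon$. Their Theorem 1 bounds the Lagrangian gap of the averaged iterates by
$$\frac{\theta}{k}+O(\sqrt n\,\epsilon),\qquad \theta=\frac1{2\rho}\|\lambda^*-\lambda^0\|^2+\frac\rho2\|X^*-z^0\|^2. \tag{1}$$
They leave open the design of an asynchronous version that reaches the optimum without knowing the diameter. The quantized variant in [2] has a similar error floor and also needs the diameter. For synchronous networks, Khatana and Salapaka [3] remove the floor with decreasing tolerances, at the price of $O(k\log k)$ communication steps. Jiang and Charalambous [4] remove it with finite-time exact ratio consensus, whose length is the degree of a minimal polynomial and is bounded in general by $n$. In all these works, the cost of an iteration is governed by a weight matrix.

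Once a spanning tree is available, averaging takes time proportional to the diameter, which is the optimal dependence in related models [5], [6]. The protocol of [1], however, uses no identifiers, and anonymous deterministic nodes cannot in general build such a tree [7]. Exact averages can still be obtained from a quotient of the network [8]–[10]. That quotient depends on the numbers being averaged, which in ADMM change at every iteration.

AsyCD-ADMM keeps using an old quotient, although the resulting averages may be wrong. Occasionally it tests one inequality that certifies the current iterate, regardless of how the iterate was produced. A failed test leads to a strictly finer quotient, so few tests fail. Our contributions are the following.

- We replace (1) by the last-iterate bound $\theta/(2k)$, without knowledge of the diameter, the network size or the delays. This settles the question left in [1].
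- We show that an iteration asymptotically costs at most $R$ communication rounds on every strongly connected digraph.
- We prove a lower bound showing that the resulting rate in time is worst-case optimal, including its leading constant.

Several ingredients are known. The underlying iteration is Halpern's [11], [12], applied to Peaceman–Rachford splitting as in [13]; a gossip-based version appears in [14]. The tested quantity is the usual potential of that iteration [15], and we claim no novelty for its centralized analysis. We also use local synchronization [16], pipelined flooding [17] and the idea of optimistic execution with rollback [18]. The lower bound adapts the chain constructions of [6], [19], [20]. What is new is the use of the potential to drive the refinement of the quotient, the resulting time bound, and the matching constant.

## II. Preliminaries

### A. Notation and graph theory

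Norms and inner products are Euclidean, and logarithms are to base 2. The network is a fixed, strongly connected digraph $\mathcal G$ on nodes $v_1,\dots,v_n$, with $n\ge2$. The indices serve only the analysis. Node $v_i$ has in-degree $\mathcal D_i^-$ and out-degree $\mathcal D_i^+$. We write $D$ for the diameter and define the *round-trip radius*
$$R=\min_o\Big(\max_i \operatorname{dist}(v_i,v_o)+\max_j\operatorname{dist}(v_o,v_j)\Big).$$
It satisfies $D\le R\le 2D$.

### B. Equitable colorings

A coloring partitions the nodes into classes $1,\dots,m$. It is *equitable* if all nodes of class $a$ have the same out-degree $d_a$ and, for each $b$, the same number $M_{ab}$ of in-neighbors in class $b$. Its *quotient* has a link from $b$ to $a$ whenever $M_{ab}>0$. Paths of $\mathcal G$ project to walks of the quotient, so the quotient is strongly connected.

Let $\nu_a$ be the fraction of nodes in class $a$. Counting the links that start in class $b$ gives
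$$\sum_a\nu_aM_{ab}=\nu_bd_b\quad\text{for all } b,\qquad \sum_a\nu_a=1. \tag{2}$$
Thus $\nu$ is a positive left eigenvector of the irreducible nonnegative matrix $[M_{ab}/d_b]$. By the Perron–Frobenius theorem, (2) determines $\nu$ uniquely; compare [9], [10].

## III. Problem Formulation

Node $v_i$ holds a private cost $f_i$, and the goal is to minimize $\sum_if_i(x)$ over $x\in\mathbb R^p$. All nodes run the same deterministic program, with a common penalty parameter $\rho>0$. They communicate by broadcasting to their out-neighbors.

**Assumption 1.** Each node knows its own in-degree and out-degree.

This information is available in the setting of [1]. There the out-degree and a delay bound are known, so a node can find its in-degree by counting initial greetings.

Put $X=(x_1,\dots,x_n)$ and $F(X)=\sum_if_i(x_i)$. Let $\mathcal C=\{X:x_1=\dots=x_n\}$, with indicator function $g$ and orthogonal projection $\Pi$. We do not enlarge $\mathcal C$ by a tolerance, so errors are measured against the original problem. The problem becomes the minimization of $F(X)+g(z)$ subject to $X=z$, with Lagrangian
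$$L(X,z,\lambda)=F(X)+g(z)+\langle\lambda,X-z\rangle.$$

**Assumption 2.** Every $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 3.** $L$ has a saddle point $(X^*,z^*,\lambda^*)$.

Saddle points are characterized by $X^*=z^*\in\mathcal C$, $\lambda^*\perp\mathcal C$ and $-\lambda^*\in\partial F(X^*)$. The gap in (1) is
$$\operatorname{Gap}(X,z)=L(X,z,\lambda^*)-L(X^*,z^*,\lambda^*).$$
It is infinite for $z\notin\mathcal C$. For $z\in\mathcal C$,
$$\operatorname{Gap}(X,z)=F(X)-F(X^*)+\langle\lambda^*,X-X^*\rangle\ge0. \tag{3}$$

To a state $u\in\mathbb R^{np}$ we associate
$$\begin{aligned}
x_i&=\operatorname*{argmin}_x\ f_i(x)+\tfrac\rho2\|x-u_i\|^2, & \lambda&=\rho(X-u),\\
y&=X+\lambda/\rho,\qquad z=\Pi y, & e&=X-z.
\end{aligned}\tag{4}$$
Only $z$ requires communication. We always have $-\lambda\in\partial F(X)$ and
$$\|e\|^2=\|X-\Pi X\|^2+\|\Pi\lambda\|^2/\rho^2,$$
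so $\|e\|$ is the KKT residual.

Given initial values $z^0,\lambda^0$, let $u^1=z^0-\lambda^0/\rho$. The *exact step* maps a pair $(k,u)$, with $k\ge1$, to $(k+1,u^+)$, where
$$u_i^+=\frac{u_i^1+k\,(2z_i-y_i)}{k+1}. \tag{5}$$
We call the pair $(k,u)$ *certified* if
$$\Phi(k,u):=(k-1)\|e\|^2+\langle e,u-u^1\rangle\le0. \tag{6}$$

Finally, let $u^*=X^*-\lambda^*/\rho$ and $\Theta=\frac\rho2\|u^1-u^*\|^2$. Then $\Theta=\theta$ whenever $z^0\in\mathcal C$ and $\lambda^0\perp\mathcal C$, for instance when both are zero. For arbitrary initial values, $\Theta\le2\theta$.

**Lemma 1.** The pair $(1,u^1)$ is certified, and the exact step maps certified pairs to certified pairs. Every certified pair satisfies
$$0\le\operatorname{Gap}(X,z)\le\frac{\Theta}{2k},\qquad \|e\|\le\frac{\sqrt{2\Theta/\rho}}{k}. \tag{7}$$

*Proof.* See Appendix A. ∎

The last assertion does not require $u$ to have been generated by exact steps. The algorithm relies on this.

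## IV. Asynchronous Operation and Consensus Algorithms

### A. Asynchrony description

Every broadcast reaches each out-neighbor exactly once, after a finite delay. Messages may overtake each other.

Each node divides its activity into *rounds* [16]. In round $r$ it broadcasts one message tagged $r$, waits for $\mathcal D_i^-$ messages with that tag, and updates its state. Our updates depend only on the multiset of these messages. The states after round $r$ are therefore independent of the delays, and no clock is needed.

To convert rounds into time we use the delay bound of [1], which the nodes need not know.

**Assumption 4.** Transmitting and processing a message, including the local computation it triggers, takes at most $B$ time steps.

By induction on $r$, every node then completes round $r$ by time $Br$.

### B. Listing

Suppose that each node has a *label*, which is a tuple of numbers. Labels are ordered lexicographically, and different nodes may have equal labels.

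The listing protocol has an integer parameter $\Delta$. In each round, a node broadcasts the smallest label that it knows and has not yet broadcast, or an empty message if there is none. It stops after the first round $\Delta+c$, with $c\ge1$, at whose end it knows at most $c$ distinct labels.

**Lemma 2.** If $\Delta\ge D$ and there are $m$ distinct labels, then all nodes stop after round $\Delta+m$ and know all the labels.

*Proof.* See Appendix A. ∎

### C. Averaging on the quotient

Suppose that, for an equitable coloring, each node knows $M$, $\nu$ and its own color. In the quotient, choose a root class $o$ minimizing $h_1+h_2$, where $h_1$ is the largest distance to $o$ and $h_2$ is the largest distance from $o$. Choose shortest-path trees directed into and out of $o$. Ties go to the smallest color, so all nodes make the same choices.

A node $v_i$ with color $a$ and input $y_i$ starts from $\sigma_i=\nu_ay_i$ and broadcasts $(a,\sigma_i)$ in every round. Let $\sigma^{(b)}$ be the lexicographically smallest vector that it receives with color $b$ in the current round.

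- In each of the first $h_1$ rounds, it sets $\sigma_i\leftarrow\nu_ay_i+\sum_b\sigma^{(b)}$, where $b$ ranges over the children of $a$ in the inward tree.
- In each of the next $h_2$ rounds, if $a\ne o$, it sets $\sigma_i\leftarrow\sigma^{(b)}$, where $b$ is the parent of $a$ in the outward tree.

These messages exist because $M_{ab}>0$ for each such $b$. If $m=1$, the protocol consists of one idle round.

**Lemma 3.** The protocol takes $h$ rounds, with $1\le h\le R$. If $y$ is constant on each class, every node ends with $\frac1n\sum_jy_j$.

*Proof.* Passing to the quotient does not increase distances, so $h_1+h_2\le R$. Suppose that $y$ equals $y_{(b)}$ on class $b$. By induction, after $q\le h_1$ rounds every node of class $a$ holds the sum of $\nu_by_{(b)}$ over $a$ and its descendants within $q$ levels. The root class therefore obtains $\sum_b\nu_by_{(b)}$, which is the average. The second phase copies it to all classes. ∎

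A *fast step* is the update (5) with $z_i$ replaced by the output of this protocol. It is defined for every state. It equals the exact step when $y$ is constant on classes, and it may be wrong otherwise.

## V. Main Results

Algorithm 1 performs the optimization. It calls Algorithm 2, the *audit*, which tests (6) and refines the coloring.

### A. Algorithm 1

Each node *holds* a pair $(k_i,u_i)$. To *accept* an audited pair is to hold it from then on, and to output the values $x_i,z_i,\lambda_i$ computed in its audit.

> **Algorithm 1: AsyCD-ADMM**
>
> Hold $(1,u_i^1)$. For $j=1,2,\dots$, run Stage$(2^j,j)$ and interrupt it after exactly $4^j$ rounds.
>
> **Stage$(\Delta,\kappa)$**
> 1. Reset the coloring to a single unmarked class.
> 2. Audit the held pair and accept it if it passes. Otherwise audit and accept $(1,u^1)$.
> 3. Repeat the following *attempt* indefinitely.
>    - Set $m_0\leftarrow m$. Let $\ell\in\{1,2,4,\dots\}$ be minimal with $\ell h\ge\kappa(\Delta+m)$.
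>    - Run Trial$(\ell)$.
>    - If that trial failed, then, as long as $m=m_0$, set $\ell\leftarrow\ell/2$ and run Trial$(\ell)$.
>
> **Trial$(\ell)$**
>
> Apply $\ell$ fast steps to a copy of the held pair. Audit the result and accept it if it passes.

Here $m$ and $h$ refer to the current coloring. The parameter $\Delta$ is a guess of the diameter. It affects the duration of audits but not that of fast steps.

While $\Delta<D$, the nodes may disagree with each other. A node that meets an undefined instruction sends empty messages until the stage ends. The analysis assumes nothing about the pairs held after such stages.

### B. Algorithm 2

Let $c_i$ be the color of $v_i$. After a listing, a node *recolors* by taking the rank of its own label as its new color. Every label begins with the old color, so classes can only split, and all nodes see which ones did. An unsplit class keeps its mark, if it has one. The parts of a split class are unmarked.

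> **Algorithm 2: Audit of $(k_i,u_i)$**
> 1. Compute $x_i$ from (4). List the labels $(c_i,\mathcal D_i^+,k_i,u_i^1,u_i,x_i)$ and recolor.
> 2. While some class is unmarked, perform a *refinement pass*:
>    - Mark the smallest unmarked class $b$.
>    - Exchange colors for one round. Let $\mu_i$ be the number of messages received with color $b$.
>    - List the labels $(c_i,\mu_i)$ and recolor.
> 3. Read $M$ and the $d_a$ from the lists, and solve (2). Compute $z$ and $\Phi/n$ as $\nu$-weighted sums over the classes. The pair passes if all $k_i$ are equal and $\Phi\le0$.

**Lemma 4.** In a stage with $\Delta\ge D$, every completed audit ends in the same round at all nodes and decides (6) correctly. It leaves an equitable coloring on whose classes the audited vector $y$ is constant. The whole stage contains at most $2n-1$ refinement passes.

*Proof.* By Lemma 2, all nodes obtain the same lists in the same rounds and hence take the same decisions. After step 1, the out-degree and the values $k_i,u_i^1,u_i,x_i$ are constant on classes and known to everybody. The same holds for $y_i=2x_i-u_i$.

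After a pass on a node set, the number of in-neighbors in that set is constant on each class and known. Later splits preserve this property. When all classes are marked, the coloring is therefore equitable and $M$ is known, so step 3 is correct.

Any two node sets that occur as classes during a stage are nested or disjoint. There are at most $2n-1$ such sets, and each is the subject of at most one pass. ∎

A message contains at most $3p+O(1)$ numbers, as in [1]. A node solves one local subproblem per fast step and one per audit.

### C. Convergence analysis

**Theorem 1 (Convergence).** Let $\mathcal G$ be strongly connected and let Assumptions 1–3 hold.

**(a) No global information.** For every $r\ge100n^2$, the nodes of Algorithm 1 hold a common index $k$ after round $r$. Their outputs satisfy $z\in\mathcal C$, $-\lambda\in\partial F(X)$ and
$$0\le L(X,z,\lambda^*)-L(X^*,z^*,\lambda^*)\le\frac{\Theta}{2k},\qquad\|X-z\|\le\frac{\sqrt{2\Theta/\rho}}k. \tag{8}$$
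Moreover, for an absolute constant $C$,
$$k\ge\frac rR\left(1-\frac C{\log r}-\frac{Cn\log r}{\sqrt r}\right). \tag{9}$$
In particular, under Assumption 4, the outputs of round $\lfloor t/B\rfloor$ are available by time $t$ and satisfy
$$\operatorname{Gap}(X,z)\le(1+o(1))\,\frac{\Theta BR}{2t}. \tag{10}$$
The $o(1)$ term depends only on $n$ and $t/B$.

**(b) Known diameter bound.** Suppose that the nodes know an integer $\Delta\ge D$ and run a single uninterrupted Stage$(\Delta,\kappa)$, with an integer $\kappa\ge1$. Then (8) holds from the first acceptance on. After $r>W$ rounds,
$$k\ge\frac{r-W}{(1+1/\kappa)R},\qquad W=n(n+\Delta)\big(5\kappa+5+\log(n+\Delta)\big). \tag{11}$$

*Proof.* See Appendix B. ∎

For the lower bound, a *black-box algorithm* is a deterministic algorithm in which $v_i$ accesses $f_i$ only through oracle calls. A call with a point $u$ and a number $\gamma>0$ returns $f_i(u)$ and the minimizer of $f_i+\frac\gamma2\|\cdot-u\|^2$. The nodes may have identifiers, know $\mathcal G$ and $B$, make many calls per time step, and send arbitrary messages along the links.

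**Theorem 2 (Lower bound).** Let $\mathcal A_0,\mathcal A_1$ be disjoint sets of $s$ nodes each, such that every path from either set to the other has length at least $\delta\ge1$. Fix $\rho,\theta,t>0$ and put $N=\lfloor t/(B\delta)\rfloor+1$. Consider a black-box algorithm that makes at most $Q$ calls by time $t$, in dimension $p\ge N(Q+n+1)$.

There are convex piecewise-linear costs and a saddle point, with constant $\theta$ in (1) for $z^0=\lambda^0=0$, such that the following holds. When all delays equal $B$, the output at time $t$ satisfies
$$\operatorname{Gap}(X,z)\ge\sqrt{\frac{2s}n}\;\frac{\theta}{2N}. \tag{12}$$

*Proof.* See Appendix C. ∎

Section VI gives, for each $R\ge2$, digraphs with $\delta=R$ and $2s/n$ arbitrarily close to 1. Hence the constant $1/2$ in (10) is optimal.

**Remark 1.** The gap bound in (8) has no error floor and is at most $\theta/k$ for every initialization. It also controls the objective, since (3) gives $F(X)-F(X^*)=\operatorname{Gap}(X,z)-\langle\lambda^*,X-z\rangle$. By (9), the gap is $O(\Theta BD/t)$ once $t$ exceeds a constant multiple of $Bn^2\log^2n$. Asymptotically, $k$ iterations take at most $(1+o(1))Rk$ rounds. The corresponding bounds are $O(k\log k)$ with a mixing-dependent constant in [3], and $O(nk)$ in [4].

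**Remark 2.** Under Assumption 1 alone, no deterministic inner loop can halt with an $\epsilon$-accurate average for all inputs, by the classical argument of [7]. Suppose that it halts after $r$ rounds on a 2-cycle with zero inputs. On a long directed ring with $r+1$ consecutive zero inputs, the last of those nodes returns the same value, whatever the other inputs are. The termination rule of [4] relies on a rank test that excludes a null set of inputs, whereas Theorem 1 excludes none. The nodes in part (a) do not know when round $100n^2$ has passed, while in part (b) they know that every accepted iterate is certified.

**Remark 3.** If the $u_i^1$ happen to be distinct, they act as identifiers, and no trial fails once $\Delta\ge D$. The test (6) makes the guarantee hold for every initialization. It also allows progress to be carried from one stage to the next without knowing whether earlier guesses were valid. Restarting at each stage would lose the sharp constant.

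## VI. Examples

Both examples are analytical.

*A bottleneck.* Join two complete graphs, each on $s=n/2$ nodes, by one bidirectional link. Then $R\le4$, so AsyCD-ADMM asymptotically needs at most four rounds per iteration.

Now run the ratio consensus of [1] without delays, with inputs 1 on the first clique and 0 on the second. Let $y_i$ be its numerators and $w_i$ its denominators, so that $0\le y_i\le w_i$. The numbers $w_i/(1+\mathcal D_i^+)$ evolve by averaging and stay in $[1/(s+1),1/s]$. After $q$ steps, the numerators in the second clique therefore sum to at most $q/s$, and its denominators sum to at least $s/2$. Some ratio is at most $2q/s^2$. Computing this single average to accuracy $1/4$ thus takes at least $n^2/32$ steps.

*An extremal family.* Fix $R\ge2$. Take $2s$ outer nodes and a directed path on $R-1$ further nodes. Link every outer node to the first node of the path, and link the last node of the path to all other nodes.

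Distinct outer nodes are at distance exactly $R$. Taking the last path node as the root shows that the round-trip radius is $R$. Splitting the outer nodes into two halves, Theorem 2 gives
$$\operatorname{Gap}(X,z)\ge\sqrt{\frac{2s}{2s+R-1}}\;\frac{\theta BR}{2(t+BR)}.$$
This matches (10) as $t\to\infty$ and then $s\to\infty$.

## VII. Conclusions and Future Directions

AsyCD-ADMM converges exactly on anonymous asynchronous digraphs, with short messages and no global information. Its worst-case rate in time is asymptotically that of the best deterministic black-box algorithm with full knowledge of the network.

The result has several limits. The analysis assumes exact real arithmetic, reliable links and a fixed digraph. The tables kept by a node contain $O(n^2+np)$ numbers, more than ratio consensus needs. Optimality holds in the worst case over high-dimensional problems and over digraphs with a given $R$, and particular digraphs may admit faster methods. Natural next steps are a version of (6) that tolerates quantization and a shorter initial transient.

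## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (4), $u=X-\lambda/\rho$ and $u-2e=2z-y=(2\Pi-I)y$. The map $2\Pi-I$ is an isometry. For any two states $u,u'$ it follows that
$$\begin{aligned}
\langle e-e',u-u'\rangle-\|e-e'\|^2&=\tfrac14\big(\|u-u'\|^2-\|y-y'\|^2\big)\\
&=-\tfrac1\rho\langle X-X',\lambda-\lambda'\rangle\ \ge0,
\end{aligned}\tag{13}$$
where the inequality is the monotonicity of $\partial F$.

Clearly $\Phi(1,u^1)=0$. For an exact step, put $w=u-u^1$ and $w^+=u^+-u^1=\frac k{k+1}(w-2e)$. Then
$$u^+-u=-\frac{w+2ke}{k+1}=-\frac{w^+}k-2e.$$
Apply (13) to $u^+$ and $u$, pairing $e^+$ with the second expression and $e$ with the first:
$$\|e^+-e\|^2\le-\frac{\langle e^+,w^+\rangle}k-2\langle e^+,e\rangle+\frac{\langle e,w\rangle+2k\|e\|^2}{k+1}.$$
The cross terms cancel, leaving $\Phi(k+1,u^+)/k\le\Phi(k,u)/(k+1)$. Exact steps therefore preserve (6).

For the state $u^*$, the formulas (4) give $X^*$, $\lambda^*$ and $e=0$. Let $(k,u)$ be any certified pair and put $\omega=\|u^1-u^*\|=\sqrt{2\Theta/\rho}$. Using (3), the inclusion $-\lambda\in\partial F(X)$, (13) and (6), in this order,
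$$\begin{aligned}
0\le\operatorname{Gap}(X,z)&\le-\langle X-X^*,\lambda-\lambda^*\rangle\\
&=\rho\big(\langle e,u-u^1\rangle+\langle e,u^1-u^*\rangle-\|e\|^2\big)\\
&\le\rho\big(\omega\|e\|-k\|e\|^2\big).
\end{aligned}$$
The last expression is nonnegative, so $\|e\|\le\omega/k$. Its maximum over $\|e\|$ is $\rho\omega^2/(4k)=\Theta/(2k)$. ∎

*Proof of Lemma 2.* Ignore the stopping rule at first. Let $\Lambda$ be the $c$-th smallest label, and fix a path $\pi_0,\pi_1,\dots$ starting at a node that owns it. We claim that, for $q\ge j$, by the end of round $q$ the node $\pi_j$ has broadcast either $\Lambda$ or at least $q-j$ smaller labels.

We use induction on $q$. The claim is trivial for $q=j$. For $q>j$, the only case to consider is that, before round $q$, $\pi_j$ has broadcast exactly $q-j-1$ smaller labels and has not broadcast $\Lambda$. If $j=0$, it knows $\Lambda$. If $j\ge1$, it has by then received from $\pi_{j-1}$ either $\Lambda$ or at least $q-j$ smaller labels. In both cases it broadcasts a new label not exceeding $\Lambda$ in round $q$. This proves the claim.

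Only $c-1$ labels are smaller than $\Lambda$, so $\pi_j$ broadcasts $\Lambda$ by round $j+c$. Hence every node knows the $c$ smallest labels by round $D-1+c$. After round $\Delta+c$ with $c<m$, each node knows more than $c$ labels and continues. After round $\Delta+m$, it knows exactly $m$ and stops. ∎

## Appendix B: Proof of Theorem 1

In Steps 1–3 we fix a stage with $\Delta\ge D$, entered with arbitrary held pairs. Put $S=n+\Delta\ge3$. Every listing takes at most $S$ rounds. By Lemmas 1 and 4, once step 2 of the stage is complete, the held pair is always certified and its index never decreases.

**Step 1: an attempt whose first trial fails increases $m$.** We show that $m$ increases no later than in the trial of length 1. In particular, the halving is well defined.

Suppose instead that the trials of lengths $\ell_0,\ell_0/2,\dots,1$ all leave $m$ unchanged. The coloring is then unchanged, so the fast step is one fixed map $\Psi$ on pairs. We claim that after the trial of length $\ell$, the held pair $P$ is such that $\Psi^\ell(P)$ is not certified.

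This holds for $\ell_0$ because the first trial failed. Suppose that it holds for $2\ell$, with held pair $P$. If the trial of length $\ell$ fails, the claim is immediate. If it passes, the new held pair is $P'=\Psi^\ell(P)$, and $\Psi^\ell(P')=\Psi^{2\ell}(P)$ is not certified.

For $\ell=1$ we obtain a certified held pair $P$ such that $\Psi(P)$ is not certified. But $P$ was audited in this stage and classes only split, so its vector $y$ is constant on classes. By Lemma 3, $\Psi(P)$ is the result of the exact step. By Lemma 1 it is certified, which is a contradiction.

**Step 2: the cost of attempts.** Consider the first $r$ rounds of the stage, leaving refinement passes aside for now. Call an attempt *clean* if its first trial has been completed and has passed. By Step 1, at most $n$ attempts are not clean: at most $n-1$ completed ones, and one in progress.

In any attempt, the first length $\ell_0$ satisfies $\ell_0h\le2\kappa S$. For $\ell_0\ge2$ this follows from minimality. For $\ell_0=1$ it follows from $h\le R\le2\Delta$. The attempt therefore spends at most $2\ell_0h\le4\kappa S$ rounds on fast steps. Its number of trials is at most
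$$1+\log(2\kappa S)\le1+\kappa+\log S,$$
and each trial has one listing outside refinement passes. The attempts that are not clean thus take at most $nS(5\kappa+1+\log S)$ rounds in total.

Now take a clean attempt of length $\ell$ that starts with $m$ classes and has $m'$ classes after its first listing. By Lemma 2 and the choice of $\ell$, its number of rounds is
$$\ell h+\Delta+m'\le(1+1/\kappa)R\,\ell+(m'-m).$$
It raises the held index by $\ell$. The differences $m'-m$ sum to less than $n$ over the stage. If $K$ is the total length of the clean attempts, they take at most $(1+1/\kappa)RK+n$ rounds.

**Step 3: the progress of a stage.** It remains to count the refinement passes and the first listings of the at most two opening audits. By Lemma 4 these take at most $(2n-1)(S+1)+2S$ rounds. Since $n\ge2$ and $S\ge3$,
$$(2n-1)(S+1)+2S+n\le4nS.$$
In particular, the opening audits end within $4nS$ rounds. Adding all contributions gives
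$$r\le(1+1/\kappa)RK+nS(5\kappa+5+\log S). \tag{14}$$
The held index has grown by at least $K$ since the opening audits. Together with Lemma 1, this proves part (b).

**Step 4: unknown diameter.** Let $j_0$ be the first $j$ with $2^j\ge5n$, so that $2^{j_0}<10n$. The earlier stages last fewer than $4^{j_0}/3<34n^2$ rounds in total.

For $j\ge j_0$ we have $\Delta=2^j\ge D$ and $4nS\le4.8\,n\Delta<\Delta^2=4^j$. The opening audits therefore finish within the stage. In stage $j_0$ they take fewer than $48n^2$ rounds, so the held pair is certified by round $100n^2$. It remains certified afterwards, because only certified pairs are accepted. It also passes every later opening audit, so its index is never reset again. Lemma 1 now gives (8).

Let round $r\ge100n^2$ belong to stage $J$, so that $4^{J-1}\le r\le4^{J+1}$. Let $r_j\le4^j$ be the number of rounds spent so far in stage $j$. For $j\ge j_0$, the last term of (14) is $W_j=O(nj2^j)$. Applying (14) with $\kappa=j$ and summing over the stages,
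$$Rk\ge\sum_{j=j_0}^J\Big(r_j-\frac{r_j}{j+1}-W_j\Big)\ge r-34n^2-O\Big(\frac{4^J}J\Big)-O\big(nJ2^J\big).$$
Since $n^2\le n\sqrt r$, this is (9). Taking $r=\lfloor t/B\rfloor$ in (8) and (9) gives (10). ∎

## Appendix C: Proof of Theorem 2

**Step 1: the costs.** Put $\alpha=\sqrt{\theta/(\rho nN)}$ and $\beta=\sqrt{\theta\rho s/(2N)}$. For $\xi\in\mathbb R^N$, define
$$\varphi_0(\xi)=-\xi_1,\qquad \varphi_j(\xi)=|\xi_j-\xi_{j+1}|\quad(1\le j<N),\qquad\varphi_N(\xi)=\max\{\xi_N-\alpha,0\}.$$
Let $U$ have orthonormal columns $q_1,\dots,q_N\in\mathbb R^p$, to be chosen in Step 3. For $v_i\in\mathcal A_\sigma$, with $\sigma\in\{0,1\}$, set
$$f_i(x)=\frac\beta s\sum_{j\equiv\sigma\ (\mathrm{mod}\ 2)}\varphi_j(U^{\mathsf T}x).$$
All other nodes have $f_i=0$.

**Step 2: a saddle point.** Let $\mathbf e_j$ be the unit vectors of $\mathbb R^N$, and let $\xi^*=\alpha\mathbb 1$. The vectors
$$\zeta_0=-\mathbf e_1,\qquad\zeta_j=\mathbf e_j-\mathbf e_{j+1}\quad(1\le j<N),\qquad\zeta_N=\mathbf e_N$$
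satisfy $\zeta_j\in\partial\varphi_j(\xi^*)$ and sum to zero. We obtain a saddle point by taking $x_i^*=U\xi^*$ at all nodes, $\lambda_i^*=-\frac\beta sU\sum_{j\equiv\sigma}\zeta_j$ on $\mathcal A_\sigma$, and $\lambda_i^*=0$ elsewhere.

Every coordinate of $\sum_{j\equiv\sigma}\zeta_j$ is $\pm1$. Hence $\|\lambda^*\|^2=2\beta^2N/s=\rho\theta$. Also $\|X^*\|^2=n\alpha^2N=\theta/\rho$. The constant in (1) is therefore $\theta$.

For $z\in\mathcal C$, (3) expresses the gap as the sum of the nonnegative terms
$$\frac\beta s\Big[\varphi_j(U^{\mathsf T}x_i)-\varphi_j(\xi^*)-\langle\zeta_j,U^{\mathsf T}x_i-\xi^*\rangle\Big],$$
taken over all nodes $v_i$ and the indices $j$ that they hold. If $\langle q_N,x_i\rangle=0$, the term with $j=N$ equals $\alpha\beta/s$. If this happens at all $s$ nodes holding $\varphi_N$, then
$$\operatorname{Gap}(X,z)\ge\alpha\beta=\sqrt{\frac{2s}n}\,\frac\theta{2N}.$$
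It remains to choose $U$ so that it does.

**Step 3: the choice of $U$.** An *event* is an oracle call made by a node of $\mathcal A_0\cup\mathcal A_1$ up to time $t$, or the output $x_i$ of such a node at time $t$. For an event in $\mathcal A_\sigma$ at time $\tau$, consider the two integers $\lfloor\tau/(B\delta)\rfloor$ and $\lfloor\tau/(B\delta)\rfloor+1$. The *level* of the event is the one whose parity differs from $\sigma$. Levels have two properties.

- A node with an event of level $l$ does not hold $\varphi_l$.
- An event of level $l$ depends on the costs only through earlier oracle answers of level at most $l$.

The first follows from parity. For the second, levels within one set do not decrease with time. An answer obtained in the other set can matter only if it was obtained by time $\tau-B\delta$. Its level is then at most $\lfloor\tau/(B\delta)\rfloor\le l$.

Let *run $l$* be the execution in which only the terms $\varphi_j$ with $j<l$ are kept in the costs. For $l\le N-1$ it involves only $q_1,\dots,q_l$. Run $N+1$ is the true execution.

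For $l=0,\dots,N-1$ in turn, let $\mathcal K_l$ be the set of query points and outputs $x_i$ of run $l$. Choose a unit vector $q_{l+1}$ orthogonal to $q_1,\dots,q_l$ and to $\mathcal K_0\cup\dots\cup\mathcal K_l$. These are fewer than $N(Q+n+1)\le p$ vectors, so the choice is possible.

We claim that an event of level $l\le N-1$, including its answer, is the same in all runs $l'\ge l$. We argue by induction in causal order. By the second property and the induction hypothesis, the event has the same point in all these runs, and the same $\gamma$ if it is a call. That point lies in $\mathcal K_l$, so it is orthogonal to $q_{l+1},\dots,q_N$.

In run $l$, the proximal map moves the point only along $q_1,\dots,q_l$. The proximal point is therefore also orthogonal to $q_{l+1},\dots,q_N$. By the first property, the node's cost in run $l'$ is its cost in run $l$ plus a nonnegative function of $\xi_{l+1},\dots,\xi_N$ that vanishes when these coordinates are zero. Adding this function changes neither the value at the query point nor the proximal point. The claim follows.

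The nodes holding $\varphi_N$ form the set $\mathcal A_\sigma$ with $\sigma\equiv N$. Since $\lfloor t/(B\delta)\rfloor=N-1$, their outputs have level $N-1$. By the claim, these outputs lie in $\mathcal K_{N-1}$ and are orthogonal to $q_N$. Step 2 now gives (12). ∎
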